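\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Qs}{Q_{\mathrm{samp}}}
\newcommand{\Qv}{Q_{\mathrm{surv}}}

\title{\textsc{The Cost of Sampling Extremes from a Pickands Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multivariate extreme value distribution (MEV) is determined by its margins and its Pickands function, yet no method is known that turns an arbitrary Pickands function into samples in high dimension. We prove that no efficient one exists. We allow a sampler to evaluate the function exactly, at adaptively chosen points, with unlimited computation, and we measure its error by the Wasserstein distance per coordinate on the copula scale. Returning the vector of medians gives error $1/4$. In dimension $d$, every smaller constant error requires $2^{\Omega(d)}$ evaluations. As the error tends to zero, the base of the exponential tends to $2$, which matches conditional sampling by inclusion--exclusion. We also show that estimating a joint survival probability within $\epsilon$ takes $2^{\Theta(\sqrt{d\log(1/\epsilon)})}$ evaluations. The same bounds hold for general copulas given by their distribution functions. The lower bounds use a random perturbation of the spectral measure that barely changes the distribution but makes exact evaluations uninformative.
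\end{abstract}

\section{Introduction}

A model for floods, heat waves or market losses is useful only if one can draw scenarios from it and compute the chance that many things go wrong together. For a single variable both tasks are easy once the distribution function is known. For many variables, the distribution function of an MEV is encoded by its Pickands function, while simulation algorithms use a different object, the spectral measure.

\citet{hasan} represent the first object by a $d$-max-decreasing neural network ($d$MNN) and the second by a generative network. They point out that no scalable sampler is available when only the Pickands function is given, and they propose to train a generator against its values. The two objects determine each other, so the issue is one of cost: how many values of the Pickands function does it take to produce one approximately correct sample? We answer this question and the corresponding one for survival probabilities.

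\subsection*{Background: Extreme Value Copulas and Queries}

Let $\Delta_{d-1}$ be the unit simplex in $\mathbb{R}^d$, with vertices $e_1,\dots,e_d$. Inequalities between vectors hold in every coordinate. We write $\log$ for the logarithm to base $2$, and $c_1,c_2,\dots$ for positive absolute constants.

\begin{definition}[Pickands function]
A Pickands function $A$ is the restriction to $\Delta_{d-1}$ of a function
\[
\ell(x)=\int_{\Delta_{d-1}}\max_k x_ks_k\,\mathrm{d}\Lambda(s),\qquad x\in[0,\infty)^d,
\]
where the spectral measure $\Lambda\ge0$ is such that $\ell(e_k)=1$ for all $k$. Its extreme value copula is $C_A(u)=\exp(-\ell(-\ln u_1,\dots,-\ln u_d))$.
\end{definition}

See \citet{gudendorf} for a survey. We also write $C_A$ for the law on $[0,1]^d$ with this distribution function. By homogeneity, evaluations of $A$, $\ell$ and $C_A$ are interchangeable.

\begin{definition}[Query algorithm]
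A $Q$-query algorithm draws a random seed, chooses $w_1,\dots,w_Q\in\Delta_{d-1}$ in turn, and receives the exact real number $A(w_j)$ after each choice. Each choice, and the final output, is a Borel function of the seed and the earlier answers, defined for all real answers.
\end{definition}

\begin{definition}[Approximate sampler]
Let $\rho(u,v)=\frac1d\sum_k|u_k-v_k|$. The Wasserstein distance between two laws on $[0,1]^d$ is the minimum of $\E\rho(U,V)$ over their couplings. An $\epsilon$-sampler is an algorithm whose output law is within Wasserstein distance $\epsilon$ of $C_A$ for every Pickands function $A$ in dimension $d$. The least number of queries of an $\epsilon$-sampler is $\Qs(d,\epsilon)$.
\end{definition}

This is a weak requirement. The sampler may move every coordinate by $\epsilon$, or get $\epsilon d$ coordinates completely wrong.

\textbf{Related Work.}
In dimension two one can sample directly from $A$ \citep{ghoudi}. In higher dimensions there are algorithms for particular families \citep{stephenson,mai,hofert}, and exact algorithms for any model whose spectral measure can be simulated \citep{dombry}. We know of no earlier lower bound for sampling from $A$.

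The values of $\ell$ on $\{0,1\}^d$ form a completely alternating set function \citep{strokorb}, also called a coverage function. \citet{chakrabarty} reconstruct such a function from $O(nd)$ exact values when it has $n$ atoms, and prove an exponential lower bound for testing whether a function is of this type. Approximate inclusion--exclusion \citep{linial,kahn} describes how well the margins of low order determine a survival probability. Its lower bounds do not apply to an algorithm that may query margins of any order.

We borrow several tools. Gaussian priors are a standard way to treat adaptive linear measurements \citep{traub}. Our inequalities for sparse functions are inspired by those used in population recovery \citep{lovett,de}, and their proofs use hypercontractivity, random restrictions \citep{odonnell} and the approximate degree of OR \citep{buhrman}. One construction is a digital net \citep{niederreiter}. Both of our upper bounds are simple consequences of known techniques; for approximating polynomials with small coefficients see \citet{sherstov}. The lower bounds are the new part.

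\textbf{Our Contributions.}
\begin{enumerate}
\item We locate the threshold for sampling: $\Qs(d,1/4)=0$, while $\Qs(d,\epsilon)=2^{\Theta(d)}$ for every fixed $\epsilon<1/4$.
\item We show that the base of this exponential tends to $2$ as $\epsilon\to0$.
\item We show that sampling with error of order $d^{-2}$ is NP-hard for an explicit family of Pickands functions that can be evaluated in polynomial time.
\item We determine the query complexity of survival probabilities up to a constant factor in the exponent.
\end{enumerate}

\section{Masked Neural Representations}

It is not hard to find two Pickands functions that are exponentially close while their copulas are far apart. This proves nothing about exact queries, since one query can tell the two functions apart. Exact values can also expose a spectral atom however small its mass. This section removes that advantage.

\subsection{Networks with Weights on a Grid}

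Choose levels $0\le a_0<\dots<a_{q-1}\le2$ and let $\Omega=\{0,\dots,q-1\}^d$. For a signed measure $\mu$ on $\Omega$ put
\[
F_\mu(v)=\mu\{y:y\le v\},\quad
L_\mu(x)=\sum_{y\in\Omega}\mu(y)\max_k x_ka_{y_k},\quad
\ell_\mu(x)=L_\mu(x)+\sum_k\bigl(1-L_\mu(e_k)\bigr)x_k.
\]
If $\mu\ge0$ and $L_\mu(e_k)\le1$ for all $k$, then $\ell_\mu$ defines a Pickands function. It is a single-layer $d$MNN with one unit for each atom of $\mu$.

For $\nu\ge0$, let $(\Gamma_i,Y_i)$, with $\Gamma_1<\Gamma_2<\cdots$, be a Poisson process on $(0,\infty)\times\Omega$ of intensity $\mathrm{d}t\otimes\nu$. With the convention $t/0=\infty$, define
\begin{equation}\label{eq:U}
U^\nu_k=\exp\Bigl(-\min_i\Gamma_i/a_{Y_{ik}}\Bigr),
\qquad\text{so that}\qquad \PP(U^\nu\le e^{-x})=e^{-L_\nu(x)}.
\end{equation}
We call $\nu\ge0$ \emph{$\eta$-normalized} if $1-3\eta\le L_\nu(e_k)\le1-\eta$ for all $k$.

\subsection{Hiding a Change of Spectral Measure}

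Let $m$ be a probability vector on $\Omega$ and let $\eta>0$. The \emph{mask} with profile $m$ is the random signed measure
\begin{equation}\label{eq:mask}
\zeta(y)=\frac\eta4\,m(y)\Bigl(1+\frac{G_y}{d}\Bigr),\qquad G_y\ \text{independent standard normal variables}.
\end{equation}
For fixed $q$ and large $d$ it is almost always nonnegative with mass at most $\eta/2$.

A function on $\Omega$ is \emph{$R$-sparse} if it has the form $\phi(y)=\sum_{v\in\Omega} \beta_v\ind\{y\le v\}$ with at most $R$ nonzero coefficients. We write $\langle\phi,\mu\rangle=\sum_y\phi(y)\mu(y)=\sum_v\beta_vF_\mu(v)$. The \emph{visibility} $\kappa_{R,m}(\sigma)$ of a signed measure $\sigma$ is the least $\kappa$ such that
\[
|\langle\phi,\sigma\rangle|\le\kappa\,\max_y m(y)|\phi(y)|\qquad\text{for every $R$-sparse }\phi,
\]
and is infinite if there is no such $\kappa$.

\begin{theorem}[Masking]\label{thm:mask}
Let $\nu_0,\nu_1$ be measures on $\Omega$ and let $R\ge2qdQ$. Let $V_\theta$ be the output of a $Q$-query algorithm run on $\ell_{\nu_\theta+\zeta}$, for $\theta\in\{0,1\}$. The laws of $V_0$ and $V_1$, averaged over the mask, are within total variation distance $2d\,\kappa_{R,m}(\nu_1-\nu_0)/\eta$.
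\end{theorem}

\begin{proof}[Intuition of proof]
The algorithm only learns integrals of sparse functions. A combination of answers that cancels the mask also cancels $\nu_1-\nu_0$. See Appendix~\ref{app:mask} for the proof.
\end{proof}

A mask spread over all of $\Omega$ is too thin to hide the changes we need. The next result gives profiles with much heavier atoms, which sparse functions still cannot cancel.

\begin{theorem}[Mask Profiles]\label{thm:profiles}
\leavevmode
\begin{enumerate}
\item[(a)] Let $1\le r\le d$, let $B=\sum_{j\le r}\binom dj$, and let $m$ be uniform on the set $\Omega_r$ of points with at most $r$ nonzero coordinates. Suppose that $4R\le2^d$, and that either $r\ge c_2\sqrt{d\log(4R)}$ or $4R\le2^d9^{r-d}$. Then, for every $\sigma$,
\[
\kappa_{R,m}(\sigma)\le4RB^{3/2}(5q)^r\,\|F_\sigma\|_\infty .
\]
\item[(b)] Let $q=2$. For every $R$ there is a profile $m$ such that, for every $\sigma$,
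\[
\kappa_{R,m}(\sigma)\le c_3d^2R^5\max_v 12^{\,d-\|v\|_1}|F_\sigma(v)| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Intuition of proof]
Extracting one coefficient of a general function takes inclusion--exclusion in all $d$ coordinates. When few coefficients are nonzero, far fewer coordinates suffice, and the values on a small set control all the coefficients. See Appendix~\ref{app:profiles} for the proof.
\end{proof}

\section{Sampling}

\subsection{Sampling from Values of the Pickands Function}

The following is our main result.

\begin{theorem}[Query Complexity of Sampling]\label{thm:main}
We have $\Qs(d,1/4)=0$. For every $\epsilon\in(0,1/4)$ there is $c(\epsilon)>0$ such that, for all sufficiently large $d$,
\begin{enumerate}
\item[(a)] $\Qs(d,\epsilon)\le2^d\lceil\log(1/\epsilon)\rceil$;
\item[(b)] $\Qs(d,\epsilon)\ge2^{c(\epsilon)d}$;
\item[(c)] $\Qs(d,\epsilon)\ge2^{(1-110/\log(1/\epsilon))d}$.
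\end{enumerate}
\end{theorem}

\begin{proof}[Intuition of proof]
Part (a) is conditional sampling on a dyadic grid. For the lower bounds, $\nu_0$ is a product measure and $\nu_1$ is a random measure with few atoms and nearly the same distribution function. Under the mask, the output is almost independent of the location of these atoms, so it misses the thin set on which the target puts mass. Part (b) uses independent atoms. Part (c) needs a much smaller discrepancy and uses a digital net. See Appendix~\ref{app:main} for the proof.
\end{proof}

\begin{remark}[Training a generator]
A procedure that evaluates $A$ at $Q$ points, fits a generator to the values and then simulates from it is a $Q$-query algorithm. In the worst case it therefore needs exponentially many training points to improve on the constant output $(1/2,\dots,1/2)$ by a fixed amount, whatever its architecture, loss or optimizer.
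\end{remark}

\begin{remark}[General copulas]
The algorithm in (a) works for every copula, and the lower bounds pass to any larger class. Theorem~\ref{thm:main} thus also holds for sampling an arbitrary copula from its distribution function. The same is true of Theorem~\ref{thm:survival} below.
\end{remark}

\subsection{Sampling from an Explicit Formula}

At higher accuracy the difficulty remains even if the sampler can read the program that computes $A$.

\begin{theorem}[Explicit Hard Instances]\label{thm:explicit}
There is a family of Pickands functions $A_\psi$, indexed by finite descriptions $\psi$, such that $A_\psi(w)$ can be computed exactly in polynomial time from $\psi$ and a rational point $w$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $\psi$, samples $C_{A_\psi}$ within Wasserstein distance $c_4/d^2$. Unconditionally, $\Qs(d,c_4/d^2)=\Omega(2^d/d^2)$.
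\end{theorem}

\begin{proof}[Intuition of proof]
We build a measure from a Boolean circuit $\psi$. Each value of its distribution function depends on one value of $\psi$, but the parity of a sample detects a satisfying assignment. See Appendix~\ref{app:explicit} for the proof.
\end{proof}

\section{Survival Probabilities}

Let $U$ have law $C_A$. Let $\Qv(d,\epsilon)$ be the least number of queries with which one can, for every $A$ and every given $u\in(0,1)^d$, estimate $\PP(U>u)$ within $\epsilon$ with probability at least $2/3$. Inclusion--exclusion gives $\Qv(d,\epsilon)\le2^d$.

\begin{theorem}[Query Complexity of Survival Probabilities]\label{thm:survival}
For all sufficiently large $d$ and all $\epsilon\in[2^{-d},1/225]$,
\[
c_5\sqrt{d\log(1/\epsilon)}\ \le\ \log\Qv(d,\epsilon)\ \le\ c_6\sqrt{d\log(1/\epsilon)} .
\]
The lower bound already holds for $u=(1/2,\dots,1/2)$.
\end{theorem}

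\begin{proof}[Intuition of proof]
The upper bound samples the terms of an approximate inclusion--exclusion formula. For the lower bound we take two models whose margins of low order agree and whose survival probabilities differ. The difference in margins of high order decays geometrically with the order, so Theorem~\ref{thm:profiles}(b) hides it. See Appendix~\ref{app:survival} for the proof.
\end{proof}

\section{Concluding Remarks}

The Pickands function and the spectral measure describe the same distribution, but they do not give the same access to it. A simulator for the spectral measure yields exact samples \citep{dombry}. Values of the Pickands function yield even crude samples only at exponential cost. A general model meant for simulation in high dimension should therefore carry its own stochastic representation, as a $d$MNN does through its weights.

\textbf{Limitations of the Lower Bounds.}
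The bounds concern the worst case. The hard instances are piecewise linear and have exponentially many atoms, so we make no claim about narrow networks or smooth parametric families. The constants are not optimized.

\textbf{Future Work.}
The exact exponent of $\Qs(d,\epsilon)$ for fixed $\epsilon$ remains open. It would also be of interest to extend Theorem~\ref{thm:explicit} to constant error, and to find broad classes of Pickands functions for which polynomially many values suffice.

\appendix

\section{Background Results}

On $\{0,1\}^d$ write $z^S=\prod_{k\in S}z_k$ and $\chi_J(z)=(-1)^{\sum_{k\in J}z_k}$. Norms of functions and Fourier coefficients $\hat f(J)=\E f\chi_J$ refer to the uniform law. We use four known results.

\begin{enumerate}
\item[(F1)] \emph{Approximate degree} \citep{buhrman,dewolf}. Let $\deg_\delta(n)$ be the least degree of a real polynomial that is within $\delta$ of $\ind\{z=0\}$ at every $z\in\{0,1\}^n$. For $2^{-n}\le\delta\le1/3$,
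\[
c_1\sqrt{n\log(1/\delta)}\le\deg_\delta(n)\le c_2\sqrt{n\log(1/\delta)}.
\]
\item[(F2)] \emph{Hypercontractivity} \citep[Chapter~9]{odonnell}. Every $f:\{0,1\}^d\to\mathbb{R}$ satisfies $\sum_{|J|\le s}\hat f(J)^2\le3^s\|f\|_{4/3}^2$.
\item[(F3)] \emph{Bernstein's growth lemma.} A polynomial $g$ of degree at most $K$ with $|g|\le1$ on $[-1,1]$ satisfies $|g(w)|\le\max_\pm|w\pm\sqrt{w^2-1}|^K$ for all complex $w$.
\item[(F4)] \emph{Unique satisfiability} \citep{valiant}. If a bounded-error polynomial-time algorithm decides satisfiability of circuits promised to have at most one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}

\section{Proofs}

\subsection{Masking}\label{app:mask}

\begin{lemma}\label{lem:grid}
(a) For any signed measure $\mu$, the number $\ell_\mu(x)$ can be computed from the values of $F_\mu$ at no more than $2qd$ points, which depend only on $x$.

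(b) Let $\nu$ be $\eta$-normalized. With probability at least $1-2q^de^{-d^2/2}$ over the mask, $\ell_{\nu+\zeta}$ defines a Pickands function whose copula is within total variation distance $3d\eta$ of the law of $U^\nu$.
\end{lemma}

\begin{proof}
(a) The function $y\mapsto\max_kx_ka_{y_k}$ takes at most $qd$ values, and each of its nonempty sublevel sets has the form $\{y\le v\}$. The masses of these sets determine its integral $L_\mu(x)$. In the same way each $L_\mu(e_k)$ needs $q$ values.

(b) With the stated probability $|G_y|\le d$ for all $y$. Then $\zeta\ge0$ has mass at most $\eta/2$, so $L_{\nu+\zeta}(e_k)\le1$. Take $U^\nu$, $U^\zeta$ and exponential variables $E_k$ of rates $1-L_{\nu+\zeta}(e_k)$, all independent. By \eqref{eq:U}, the vector with coordinates $U_k=\max(U_k^\nu,U_k^\zeta,e^{-E_k})$ has the copula defined by $\ell_{\nu+\zeta}$. Now $-\ln U_k$ is the minimum of $-\ln U^\nu_k$, which is exponential of rate $L_\nu(e_k)$, and an independent exponential variable of rate $1-L_\nu(e_k)$. Hence $\PP(U_k\ne U_k^\nu)=1-L_\nu(e_k)\le3\eta$.
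\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Write $\sigma=\nu_1-\nu_0$ and $s=\eta/(4d)$, and assume that $\kappa=\kappa_{R,m}(\sigma)$ is finite. We may fix the seed. By Lemma~\ref{lem:grid}(a), we may also assume that the algorithm adaptively chooses indicators $\phi_1,\dots,\phi_R$ of sets $\{y\le v\}$ and receives $\langle\phi_j,\nu_\theta+\zeta\rangle$. For any $\phi$,
\[
\langle\phi,\nu_\theta+\zeta\rangle=\langle\phi,\nu_0+\tfrac\eta4m\rangle+\theta\langle\phi,\sigma\rangle+\sum_ys\,m(y)\phi(y)G_y .
\]
Consider the semi-inner product $(\phi,\phi')=s^2\sum_ym(y)^2\phi(y)\phi'(y)$, with seminorm $\|\cdot\|$. Every $\phi$ in the span of the queries is $R$-sparse, so
\begin{equation}\label{eq:dom}
|\langle\phi,\sigma\rangle|\le(\kappa/s)\|\phi\| .
\end{equation}
Apply Gram--Schmidt to the queries as they arrive.

If the residual of $\phi_j$ has seminorm zero, it vanishes on the support of $m$ and, by \eqref{eq:dom}, has integral zero against $\sigma$. The $j$th answer is then the same function of the earlier answers for both values of $\theta$. We put $\xi_j=0$.

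Otherwise let $\xi_j$ be the normalized residual. Given the earlier answers, the $j$th answer is equivalent to $\langle\xi_j,\nu_\theta+\zeta\rangle$. The vector $(s\,m(y)\xi_j(y))_y$ is a unit vector, is determined by the earlier answers, and is orthogonal to all directions of $G$ observed so far. So the new observation is conditionally normal with variance $1$, and its means for $\theta=1$ and $\theta=0$ differ by $\langle\xi_j,\sigma\rangle$.

By the chain rule, the Kullback--Leibler divergence between the two sequences of answers is $\frac12\E T$, where $T=\sum_j\langle\xi_j,\sigma\rangle^2$. Applying \eqref{eq:dom} to $\phi=\sum_j\langle\xi_j,\sigma\rangle\xi_j$ gives $T\le(\kappa/s)\sqrt T$. Pinsker's inequality now bounds the total variation distance by $\kappa/(2s)=2d\kappa/\eta$.
\end{proof}

\subsection{Mask Profiles}\label{app:profiles}

\begin{proof}[Proof of Theorem~\ref{thm:profiles}(a)]
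Let $\phi$ be $R$-sparse, and let $\beta_u$ be a coefficient of largest modulus. For $z\in\{0,1\}^d$ let $h(z)$ be the sum of $\beta_v$ over all $v$ with $(\ind\{v_k\ne u_k\})_k=z$. Then $h(0)=\beta_u$, the support of $h$ has at most $R$ points, and $\sum_z|h(z)|\le R|\beta_u|$. Put $H(J)=\sum_zh(z)\chi_J(z)$. We claim that
\begin{equation}\label{eq:coef}
|H(J)|\ge\frac{|\beta_u|}{4\sqrt B}\qquad\text{for some $J$ with }|J|\le r.
\end{equation}

Suppose first that $r\ge c_2\sqrt{d\log(4R)}$. By (F1) there is a polynomial $P$ of degree at most $r$ within $1/(4R)$ of $\ind\{z=0\}$. Then
\[
\Bigl|\sum_{|J|\le r}\hat P(J)H(J)\Bigr|=\Bigl|\sum_zh(z)P(z)\Bigr|\ge\frac{|\beta_u|}2,
\qquad\sum_J|\hat P(J)|\le\sqrt B\,\|P\|_2\le2\sqrt B,
\]
which gives \eqref{eq:coef}.

Suppose instead that $4R\le2^d9^{r-d}$. Apply (F2) to $h\chi_{\{1,\dots,d\}}$ with $s=d-r$, and then H\"older's inequality on the support of $h$:
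\[
\sum_{|J|\ge r}\hat h(J)^2\le3^{d-r}\|h\|_{4/3}^2\le3^{d-r}\sqrt{R2^{-d}}\,\|h\|_2^2\le\tfrac12\|h\|_2^2 .
\]
Since $H=2^d\hat h$, Parseval's identity gives $\sum_{|J|<r}H(J)^2\ge2^{d-1}\sum_zh(z)^2\ge2^{d-1}\beta_u^2$. There are at most $2^d$ terms, so \eqref{eq:coef} holds again.

Now write
\[
H(J)=\sum_v\beta_v\prod_{k\in J}\bigl(2\cdot\ind\{u_k\le v_k\}-2\cdot\ind\{u_k+1\le v_k\}-\ind\{0\le v_k\}\bigr)\prod_{k\notin J}\ind\{0\le v_k\},
\]
omitting the middle term when $u_k=q-1$. Expanding the product expresses $H(J)$ as a combination of values $\phi(y)$ with $y\in\Omega_r$, with coefficients whose moduli sum to at most $5^r$. Thus $|\beta_u|\le4\sqrt B\,5^r\max_{\Omega_r}|\phi|$. The result follows from $|\langle\phi,\sigma\rangle|\le R|\beta_u|\,\|F_\sigma\|_\infty$ and $|\Omega_r|\le Bq^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profiles}(b)]
Use the variables $z_k=1-y_k$. Then $\ind\{y\le v\}=z^S$, where $S$ is the set of zeros of $v$. An $R$-sparse function is therefore a polynomial $\phi=\sum_S\beta_Sz^S$ with at most $R$ monomials. It suffices to find $m$ such that, for all such $\phi$ and all $S$,
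\begin{equation}\label{eq:rel}
|\beta_S|\le c_3d^2R^4\,12^{|S|}\max_zm(z)|\phi(z)| .
\end{equation}

Let $T$ be a uniform random subset of $\{1,\dots,d\}$, and let $Z$ be the indicator vector of a uniform random subset of $T$. Fix $\phi$ and $S$ with $\beta_S\ne0$ and $|S|=j$. Given $S\subseteq T$, a set $S'$ with $|S'\setminus S|\ge\log(2R)$ lies in $T$ with probability at most $1/(2R)$. So with probability at least $2^{-j-1}$ we have $S\subseteq T$, and the polynomial $\phi_T$ obtained by setting the variables outside $T$ to zero has degree at most $j+\log(2R)$.

On this event $\phi_T$ has at most $n=2^{j+1}R^2$ nonzero Fourier coefficients, so $\|\phi_T\|_\infty\le\sqrt n\,\|\phi_T\|_2$. It follows that $|\phi_T|\ge\|\phi_T\|_2/2$ on a fraction at least $3/(4n)$ of $\{0,1\}^T$. M\"obius inversion gives $|\beta_S|\le2^j\|\phi_T\|_\infty\le2^j\sqrt n\,\|\phi_T\|_2$. Since $2^{j+1}\sqrt n\le3^{j+1}R$, we obtain
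\begin{equation}\label{eq:anti}
\PP\Bigl(|\phi(Z)|\ge\frac{|\beta_S|}{3^{j+1}R}\Bigr)\ge\frac1{6\cdot4^jR^2}.
\end{equation}

There are only $2^{O(dR)}$ sets $\{z:|\phi(z)|\ge t\}$ with $\phi$ an $R$-sparse function and $t>0$. Indeed, we may scale $t$ to $1$ and choose the monomials in at most $2^{dR}$ ways. The set is then determined by the signs of $2^{d+1}$ affine functions of the $R$ coefficients, and these have at most $(2^{d+2}+1)^R$ sign patterns. By a union bound, $O(d\,4^jR^3)$ independent copies of $Z$ meet, with positive probability, every such set of probability at least $1/(6\cdot4^jR^2)$. Let $\mathcal M_j$ be a collection of points with this property.

Let $m$ be the average of the uniform laws on $\mathcal M_0,\dots,\mathcal M_d$. Then $1/m(z)=O(d^2\,4^jR^3)$ on $\mathcal M_j$, and \eqref{eq:anti} gives \eqref{eq:rel}.
\end{proof}

\subsection{Query Complexity of Sampling}\label{app:main}

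\textbf{Upper Bounds.}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:main} and of (a)]
The constant output $(1/2,\dots,1/2)$ has error $\E|U_1-1/2|=1/4$.

Let $b=\lceil\log(1/\epsilon)\rceil$. For $k=1,\dots,d$ in turn, draw the dyadic interval $I_k$ of length $2^{-b}$ that contains $U_k$, one binary digit at a time, from its conditional law given $I_1,\dots,I_{k-1}$. Each digit needs one new number $\PP(U_1\in I_1,\dots,U_{k-1}\in I_{k-1},U_k\le t)$, which is an alternating sum of $2^{k-1}$ values of the copula. This uses fewer than $b2^d$ queries. The box $\prod_kI_k$ has the correct law, and we output its center.
\end{proof}

\noindent\textbf{A Common Reduction.}
In the rest of this subsection $\epsilon$, $q$ and the levels are fixed, $\eta=d^{-2}$, and $d\to\infty$, possibly along a subsequence.

\begin{lemma}\label{lem:transfer}
Suppose that there is an $\epsilon$-sampler with at most $R/(2qd)$ queries. Let $\nu_0$ and $m$ be deterministic. Let $(\nu_1,f)$ be random, where $\nu_1\ge0$ and $f:[0,1]^d\to[0,1]$ is $1$-Lipschitz for $\rho$. Suppose that, with probability $1-o(1)$, the measure $\nu_1$ is $\eta$-normalized and $\kappa_{R,m}(\nu_1-\nu_0)\le d^{-4}$. Then
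\[
\inf_{v\in[0,1]^d}\E f(v)\le\E f(U^{\nu_1})+\epsilon+o(1).
\]
\end{lemma}

\begin{proof}
Let $V_\theta$ be the output on $\ell_{\nu_\theta+\zeta}$, with the mask and the seed independent of $(\nu_1,f)$. Since $V_0$ is independent of $f$, we have $\inf_v\E f(v)\le\E f(V_0)$. Conditioning on $(\nu_1,f)$ and using Theorem~\ref{thm:mask} gives $\E f(V_0)\le\E f(V_1)+o(1)$. Now condition on $\zeta$ as well. With probability $1-o(1)$ the conclusion of Lemma~\ref{lem:grid}(b) holds, so the guarantee of the sampler applies. Hence $\E f(V_1)\le\E f(U^{\nu_1})+\epsilon+o(1)$.
\end{proof}

\noindent\textbf{Errors Below $1/4$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $q=2$, $a_0=0$ and $a_1=1$. Put $\gamma=(1/4-\epsilon)/6$ and $p=\gamma^2$, fix $n$ with $(1-p)^n\le\gamma$, and let $N=\lfloor e^{\gamma^2d/n}\rfloor$. Let $\pi$ be the law of $d$ independent Bernoulli$(p)$ variables, and let $\hat\pi$ be the empirical law of independent draws $y^1,\dots,y^N$ from $\pi$. Set
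\[
\nu_0=(1-2\eta)\pi/p,\qquad\nu_1=(1-2\eta)\hat\pi/p .
\]

\emph{Visibility.} By Hoeffding's inequality, $\|F_{\hat\pi}-F_\pi\|_\infty\le\sqrt{d/N}$ except with probability $2^{d+1}e^{-2d}$. On this event $\nu_1$ is $\eta$-normalized for large $d$. Suppose that $2^{cd}$ queries suffice for infinitely many $d$, where $c>0$ is small. Take $R=4d\lceil2^{cd}\rceil$ and $r=\lceil c_2\sqrt{d\log(4R)}\rceil=(c_2\sqrt c+o(1))d$. Theorem~\ref{thm:profiles}(a) gives
\[
\kappa_{R,m}(\nu_1-\nu_0)\le4RB^{3/2}10^r\,p^{-1}\sqrt{d/N}.
\]
The exponential growth rate of $RB^{3/2}10^r$ tends to zero with $c$, while that of $N$ is positive and independent of $c$. We may therefore choose $c=c(\epsilon)$ so that this bound is exponentially small.

\emph{The test function.} For distinct indices $j_1,\dots,j_n\le N$ define a point $z$ as follows. Let $I_k$ be the least $i\le n$ with $y^{j_i}_k=1$ and put $z_k=e^{-pI_k}$; if there is no such $i$, put $z_k=0$. Let $\mathcal Z$ be the set of these points, so that $|\mathcal Z|\le N^n\le e^{\gamma^2d}$. Let $f=\rho(\cdot,\mathcal Z)$.

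Let $I$ be geometric on $\{1,2,\dots\}$ with parameter $p$, and let $\tau_1<\tau_2<\cdots$ be an independent Poisson process of rate $1/p$. Then $e^{-\tau_I}$ is uniform on $[0,1]$, and $\E(\tau_I-pI)^2=p^2\,\E I=\gamma^2$. Hence
\begin{equation}\label{eq:geom}
\E\bigl|e^{-\tau_I}-e^{-pI}\ind\{I\le n\}\bigr|\le\E|\tau_I-pI|+\PP(I>n)\le2\gamma .
\end{equation}

\emph{A fixed point is far from $\mathcal Z$.} For a fixed tuple of indices, the $z_k$ are independent copies of $e^{-pI}\ind\{I\le n\}$. A uniform variable is at mean distance at least $1/4$ from any constant, so \eqref{eq:geom} gives $\E|z_k-v_k|\ge1/4-2\gamma$ for every $v$. Hoeffding's inequality and a union bound yield
\[
\PP\bigl(f(v)\le1/4-3\gamma\bigr)\le e^{\gamma^2d}e^{-2\gamma^2d}.
\]
Thus $\inf_v\E f(v)\ge1/4-3\gamma-o(1)$.

\emph{The target is close to $\mathcal Z$.} The Poisson process defining $U^{\nu_1}$ can be written as $(\tau_i/(1-2\eta),y^{J_i})$ with independent uniform indices $J_i$. The indices $J_1,\dots,J_n$ are distinct with probability $1-o(1)$. In that case let $z$ be their point of $\mathcal Z$. Whenever $I_k$ is defined, $U^{\nu_1}_k=\exp(-\tau_{I_k}/(1-2\eta))$. Averaging also over $y^1,\dots,y^N$, we get
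\[
\E f(U^{\nu_1})\le\E\Bigl|\frac{\tau_I}{1-2\eta}-pI\Bigr|+\PP(I>n)+o(1)\le2\gamma+o(1).
\]
Lemma~\ref{lem:transfer} now gives $\epsilon\ge1/4-5\gamma$, which contradicts the choice of $\gamma$.
\end{proof}

\noindent\textbf{Small Errors.}

\begin{lemma}\label{lem:net}
Let $q=2^b$ with $b\ge20$, let $d\ge2$, and let $\pi$ be uniform on $\Omega$. There is a random nonempty set $\mathcal N\subseteq\Omega$ that contains each given point with probability $8^{-d}$, such that the uniform law $\pi_{\mathcal N}$ on $\mathcal N$ always has uniform one-dimensional margins and satisfies $\|F_{\pi_{\mathcal N}}-F_\pi\|_\infty\le2^{24d}q^{-d}$.
\end{lemma}

\begin{proof}
Identify $\Omega$ with $\mathbb{F}_2^{bd}$ through binary digits. A dyadic box of shape $\mathbf j=(j_1,\dots,j_d)$ is a product of dyadic intervals of lengths $2^{j_k}$. The boxes of one shape are the cosets of a subspace $W_{\mathbf j}$ of dimension $|\mathbf j|=\sum_kj_k$. A uniform random linear map $M:\mathbb{F}_2^{bd}\to\mathbb{F}_2^{3d}$ fails to be surjective on $W_{\mathbf j}$ with probability at most $2^{3d-|\mathbf j|}$, and
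\[
\sum_{|\mathbf j|\ge10d}2^{3d-|\mathbf j|}\le2^{-2d}\sum_{\mathbf j}2^{-|\mathbf j|/2}\le2^{-2d}(1-2^{-1/2})^{-d}<1 .
\]
Fix $M$ that is surjective on every $W_{\mathbf j}$ with $|\mathbf j|\ge10d$. Let $\mathcal N$ be the preimage of a uniform random point of $\mathbb{F}_2^{3d}$.

The laws $\pi_{\mathcal N}$ and $\pi$ agree on all dyadic boxes with $|\mathbf j|\ge10d$. These include the sets $\{y:y_k=i\}$, so the margins are uniform. On any other dyadic box both laws have mass at most $2^{3d+|\mathbf j|}q^{-d}$. The binary expansions of the numbers $v_k+1$ partition $\{y\le v\}$ into dyadic boxes of distinct shapes. It remains to note that
\[
\sum_{|\mathbf j|<10d}2^{|\mathbf j|}\le2^{20d}\sum_{\mathbf j}2^{-|\mathbf j|}\le2^{21d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By (b) we may assume that $\log(1/\epsilon)\ge110$. Let $q=2^b$ be the largest power of two with $1600\,q\epsilon<1$. Then $b\ge\log(1/\epsilon)-12\ge98$, and $96/b\le110/\log(1/\epsilon)$. Take the levels $a_i=\frac12+(i+\frac12)/q$, which lie in $(\frac12,\frac32)$ and have mean $1$. With the notation of Lemma~\ref{lem:net}, set
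\[
\nu_0=(1-2\eta)\pi,\qquad\nu_1=(1-2\eta)\pi_{\mathcal N}.
\]
Both measures are $\eta$-normalized.

\emph{Visibility.} Let $r=d-\lceil30d/b\rceil$ and $R=\lfloor2^{d-2}9^{r-d}\rfloor$. Since $q^{r-d}\le2^{-30d}$, Theorem~\ref{thm:profiles}(a) gives
\[
\kappa_{R,m}(\nu_1-\nu_0)\le2^d\cdot2^{3d/2}\cdot5^d\cdot2^{24d}\cdot2^{-30d}\le2^{-d}.
\]
As $30\log9<96$, we have $R/(2qd)\ge2^{(1-96/b)d}$ for large $d$. So if (c) fails for infinitely many $d$, Lemma~\ref{lem:transfer} applies along those $d$.

\emph{The test function.} Let $z(t,y)=(e^{-t/a_{y_k}})_k$ and $\mathcal Z=\{z(t,y):\frac12\le t\le1,\ y\in\mathcal N\}$. Put $\delta=1/(32q)$ and $f=\min(\delta,\rho(\cdot,\mathcal Z))$.

\emph{A fixed point is far from $\mathcal Z$.} For $t\in[\frac12,1]$ and $a\in[\frac12,\frac32]$ we have $|\partial_te^{-t/a}|\le2$ and $\partial_ae^{-t/a}\ge1/8$. Fix $v$, and fix a $\delta/2$-net of $[\frac12,1]$ with $O(q)$ points. If $\rho(v,z(t,y))\le\delta$ for some $t$, then $\rho(v,z(t',y))\le2\delta$ for some $t'$ in the net. Two points $y,y'$ with the same $t'$ satisfy
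\[
\frac{\|y-y'\|_1}{8qd}\le\rho\bigl(z(t',y),z(t',y')\bigr)\le4\delta,
\]
so $\|y-y'\|_1\le d$. The number of integer vectors of $\ell_1$ norm at most $d$ is at most $2^d\sum_{x\in\mathbb{Z}^d}2^{-\|x\|_1}=6^d$. Therefore $\PP(f(v)<\delta)=O(q)\,(6/8)^d$, and $\inf_v\E f(v)\ge\delta-o(1)$.

\emph{The target puts mass on $\mathcal Z$.} If $\Gamma_1\in[\frac12,1]$ and $\Gamma_2>3$, the first Poisson point attains every minimum in \eqref{eq:U}, and $U^{\nu_1}=z(\Gamma_1,Y_1)\in\mathcal Z$. The probability of this event tends to $e^{-3}/2>1/50$. Hence $\E f(U^{\nu_1})\le(49/50)\delta$ for large $d$.

Lemma~\ref{lem:transfer} gives $\epsilon\ge\delta/50=1/(1600q)$, a contradiction.
\end{proof}

\subsection{Explicit Hard Instances}\label{app:explicit}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $\psi$ be a circuit with $n=d-1\ge2$ inputs and at most one satisfying assignment. Take $q=2d+1$ and $a_i=1+(i-d)/(100d)$. On $\{0,\dots,q-1\}$ define
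\[
g_0(i)=(-1)^i\ind\{i\le q-2\},\qquad g_1(i)=(-1)^i\ind\{i\ge1\}.
\]
Both functions sum to zero, and $\sum_{i\le j}g_s(i)=0$ unless $j\equiv s\pmod2$. Let $\mu$ be supported on $\{y:y_d=d\}$, and there put
\[
\mu(y)=q^{-n}\Bigl(1+\sum_{s\in\{0,1\}^n}\psi(s)\prod_{k\le n}g_{s_k}(y_k)\Bigr).
\]
This is a probability measure whose first $n$ margins are uniform. So $L_\mu(e_k)=1$ for all $k$, the function $\ell_\mu=L_\mu$ defines a Pickands function $A_\psi$, and $U=U^\mu$ has law $C_{A_\psi}$. In $F_\mu(v)$ only the term $s=(v_1,\dots,v_n)\bmod2$ of the sum can survive. By the proof of Lemma~\ref{lem:grid}(a), $A_\psi(w)$ is computable exactly in polynomial time, with $O(d^2)$ evaluations of $\psi$.

Under $\mu$, the mean of $(-1)^{y_1+\dots+y_n}$ is $q^{-n}$ if $\psi$ is unsatisfiable, and $q^{-n}+(1-1/q)^n\ge q^{-n}+1/2$ otherwise. The probabilities of even parity in the two cases thus differ by at least $1/4$.

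Let the law of $V$ be within $c_4/d^2$ of $C_{A_\psi}$, and couple $V$ optimally with $U$. Since $\Gamma_1/\Gamma_2$ is uniform and $\Gamma_1$ is standard exponential, Markov's inequality and a union bound show that, with probability at least $0.95$,
\[
\Gamma_1/\Gamma_2\le0.98,\qquad0.01\le\Gamma_1\le5,\qquad\max_k|U_k-V_k|\le100c_4/d .
\]
On this event the first Poisson point attains every minimum in \eqref{eq:U}, so $\ln U_d/\ln U_k=a_{Y_{1k}}$. All $U_k$ lie in a fixed compact subset of $(0,1)$, and the levels are $1/(100d)$ apart. For small enough $c_4$, rounding $\ln V_d/\ln V_k$ to the nearest level therefore recovers $Y_1$, which has law $\mu$.

The probabilities that the rounded vector has even parity differ by at least $0.15$ between the two cases. A constant number of independent samples then decides satisfiability with bounded error. By (F4), a polynomial-time sampler implies $\mathrm{NP}=\mathrm{RP}$. Finally, a randomized algorithm needs $\Omega(2^n)$ evaluations to distinguish the zero function on $\{0,1\}^n$ from the indicator of a uniform random point. This gives $\Qs(d,c_4/d^2)=\Omega(2^d/d^2)$.
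\end{proof}

\subsection{Query Complexity of Survival Probabilities}\label{app:survival}

\textbf{Upper Bound.}

\begin{proof}
Let $Z_k=\ind\{U_k\le u_k\}$. We want $\PP(Z=0)$, and each moment $\E Z^S$ is one value of the copula. By (F1) there is a multilinear polynomial $P$ of degree $K=O(\sqrt{d\log(1/\epsilon)})$ within $\epsilon/2$ of $\ind\{z=0\}$. (If $\epsilon/2<2^{-d}$, take the exact polynomial, of degree $d$.) After averaging over permutations,
\[
P(z)=\sum_{j\le K}\alpha_j\binom dj^{-1}\sum_{|S|=j}z^S .
\]
The mean of $P$ under independent Bernoulli$(t)$ variables is $\sum_j\alpha_jt^j$, so this polynomial is bounded by $2$ on $[0,1]$. By (F3) with $w=2t-1$, it is bounded by $2\cdot7^K$ on the unit circle. Cauchy's estimate gives $M:=\sum_j|\alpha_j|\le2(K+1)7^K$.

Draw $j$ with probability $|\alpha_j|/M$, draw a uniform set $S$ of size $j$, and query $\E Z^S$. The number $M\operatorname{sign}(\alpha_j)\E Z^S$ is an unbiased estimate of $\E P(Z)$ of modulus at most $M$. By Chebyshev's inequality, the average of $\lceil12M^2/\epsilon^2\rceil$ such estimates is within $\epsilon/2$ of $\E P(Z)$ with probability at least $2/3$. Since $\log(1/\epsilon)\le\sqrt{d\log(1/\epsilon)}$, this proves the upper bound in Theorem~\ref{thm:survival}.
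\end{proof}

\noindent\textbf{Lower Bound.}

\begin{proof}
The complexity is monotone in $\epsilon$. After decreasing $c_5$, it thus suffices to treat $\epsilon\ge2^{-c_7d}$ for a small constant $c_7$. Put $\delta=5\sqrt\epsilon\le1/3$, $n=\lfloor d/24\rfloor$ and $K=\deg_\delta(n)$. By (F1), $K=\Omega(\sqrt{d\log(1/\epsilon)})$. We choose $c_7$ so small that $K\ge2\log(1/\epsilon)$.

\emph{Two models.} By linear programming duality there is a function $g$ on $\{0,1\}^n$ with $\sum_z|g(z)|=1$ and $g(0)>\delta$ that is orthogonal to all polynomials of degree less than $K$. Then $2g^-$ and $2g^+$ are probability measures. Transport them to $\{0,1\}^d$ by a uniform random injection of the coordinates, filling the other coordinates with zeros. Call the resulting laws of $z$, averaged over the injection, $\mu_0$ and $\mu_1$. They satisfy
\begin{equation}\label{eq:moments}
\mu_0\{z=0\}=0,\qquad\mu_1\{z=0\}>2\delta,\qquad|\langle z^S,\mu_1-\mu_0\rangle|\le24^{-|S|}\ind\{|S|\ge K\},
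\end{equation}
because $S$ lies in the image of the injection with probability at most $(n/d)^{|S|}$.

Take $q=2$, $a_0=0$, $a_1=1$ and $y_k=1-z_k$. The number $\lambda=\mu_\theta\{y_k=1\}$ depends on neither $k$ nor $\theta$. Let $\omega$ be the unit mass at $y=(1,\dots,1)$, put $\eta=\epsilon/(3d)$, and set
\[
\nu_\theta=(1-2\eta)\bigl(\delta\mu_\theta+(1-\delta\lambda)\omega\bigr).
\]
Both measures are $\eta$-normalized.

\emph{Their survival probabilities differ.} Let $s_\theta=\PP(U_k^{\nu_\theta}>1/2\text{ for all }k)$ and $t=(1-2\eta)\ln2\in[\frac12,1]$. By \eqref{eq:U},
\[
s_\theta=1-e^{-t(1-\delta\lambda)}(1-p_\theta),
\]
where $p_\theta$ is the probability that a Poisson$(t\delta)$ number of independent draws $y$ from $\mu_\theta$ have coordinatewise maximum $(1,\dots,1)$. By \eqref{eq:moments}, $p_1\ge t\delta e^{-t\delta}\cdot2\delta$ and $p_0\le(t\delta)^2/2$. Therefore
\[
s_1-s_0\ge e^{-1}t\delta^2\bigl(2e^{-1/3}-\tfrac12\bigr)>\delta^2/6>4\epsilon .
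\]

\emph{Few queries cannot separate them.} Suppose that $Q$ queries suffice. Let $R=4dQ$, and use the profile of Theorem~\ref{thm:profiles}(b). By Lemma~\ref{lem:grid}(b), the output on $\ell_{\nu_\theta+\zeta}$ is within $2\epsilon$ of $s_\theta$ with probability at least $2/3-o(1)$, uniformly in $\epsilon$. The two output laws are thus at total variation distance at least $1/3-o(1)$.

On the other hand, \eqref{eq:moments} gives $\kappa_{R,m}(\nu_1-\nu_0)\le c_3d^2R^52^{-K}$. By Theorem~\ref{thm:mask},
\[
\tfrac13-o(1)\le6c_3d^4R^52^{-K}/\epsilon\le6c_3d^4R^52^{-K/2}.
\]
Hence $\log Q\ge K/10-O(\log d)=\Omega(\sqrt{d\log(1/\epsilon)})$, which completes the proof of Theorem~\ref{thm:survival}.
\end{proof}

\end{document}
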